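# Reserves and Independence Characterize Asymptotic Efficiency in Dominant Strategies for Repeated Two-Stage Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage electricity market, each agent bids the distribution of its type in advance and bids the realized type every day. We ask when truth-telling can be an exactly dominant strategy, in expected utility and against opponents who react to past bids, with a vanishing welfare loss per day. Types are independent and identically distributed across days, and the bids of a day are simultaneous. Say that the market *has reserves* if the operator can deliver every combination of individual services at some finite cost.

For markets with reserves and types independent across agents, we construct a mechanism that makes truth-telling dominant for every horizon $L$, is individually rational, and uses no penalties. With $n$ agents, $m$ types each, and a bounded effect of any one agent's service on welfare, it loses $O(n\sqrt{mL})$ in total. The order in $n$ and $L$ is optimal. For unrestricted bounded valuations over finitely many services, a second mechanism loses $\widetilde O(L^{2/3})$.

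Both hypotheses are necessary for a guarantee that covers all valuations. Every feasible set without reserves, including that of a two-bidder auction, admits valuations for which every direct dominant-strategy mechanism loses $\Omega(L)$. Every joint type distribution that is not a product forces the same loss in some market with reserves, even if the distribution is publicly known.

## I. Introduction

An Independent System Operator (ISO) must schedule slow generators before it knows when Electric Vehicles (EVs) and other flexible resources will be available. Their owners know only probabilities at that time. It is therefore natural to ask them for a distribution in the day-ahead market and for its realization in real time. Either bid can be false.

Satchidanandan and Dahleh [1] showed that daily repetition can make both bids truthful in dominant strategies in a market for EV storage. Their theorem concerns long-run average utility, and their penalties grow without bound. It also uses hard deadlines: an EV's cost is known to the ISO unless the EV overstays, and overstaying is prohibitively costly. They point to soft deadlines and correlated deadlines as generalizations. For general valuations they later obtained a weaker equilibrium, in which each agent must assume that no opponent risks bankruptcy [2].

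This leaves open which markets can be run efficiently in dominant strategies, whatever the valuations and over a finite horizon. Repetition creates an obstacle of its own, since opponents can reward or punish past bids. The following example shows the obstacle and a way around it.

**Example 1.** Two EVs share one charging slot for an even number $L$ of days. Each day, EV 1 values the slot at 2 or 3, and EV 2 values it at 1 or 4, independently and with equal probabilities.

Suppose that the ISO holds a daily second-price auction. Let EV 2 bid 1 on the first day, and afterwards always bid 1 or always bid 4, according as the first bid of EV 1 was 2 or 3. Then EV 1 should begin by bidding 2 even if its value is 3. Truth-telling is not dominant.

Now suppose that a reserve generator can power a second slot at cost 5. Using it is never efficient. The ISO prepares a deck of $L$ price cards for EV 1 from the distribution that EV 2 has bid: half show the price 1 and half show the price 4. Each day it plays a card that matches the bid of EV 2 if one is left, and any remaining card otherwise. It treats EV 2 in the same way.

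EV 2 now controls only the order of the prices that EV 1 faces. The order does not affect EV 1's expected utility, so threats and rewards have no force. Under truthful bidding, a wrong card is played on $O(\sqrt L)$ days in expectation. On such a day both EVs may accept their prices, and the reserve allows the ISO to serve both.

We show that this construction extends to all markets with reserves and independent types, and that neither condition can be dropped. In the model of Section III, the results are as follows.

1. With reserves, independent types and $m$ types per agent, truth-telling can be made exactly dominant at a loss of order $n\sqrt{mL}$ (Theorem 1). The order in $n$ and $L$ cannot be improved (Theorem 3).
2. With reserves, independent types and unrestricted valuations in $[0,1]$ over $k$ services, the loss is of order $n\sqrt L$ for $k=2$. For every $k$ it is at most of order $n(kL)^{2/3}$, up to logarithms (Theorem 2).
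3. Any hard constraint that couples the agents forces a loss linear in $L$ for some valuations. So does any correlation between their types (Theorem 3).

The upper bounds scale with the largest effect of one agent's service on welfare.

The mechanism fixes, before the first day, the total surplus that each possible type of an agent would earn from the offers made over the horizon. The other agents' real-time bids decide only how this total is divided among the days. A literal deck could need exponentially many kinds of cards, so we replace it by a rule that balances only $m+1$ numbers per agent.

**Notation:** For a profile $t$, the symbol $t_{-i}$ omits agent $i$, and $[t_i,\sigma]$ is the profile in which agent $i$ has $t_i$ and the others have $\sigma$. A profile of distributions also denotes their product. We write $\delta_\sigma$ for a point mass, $\langle w,f\rangle=\sum_\sigma w(\sigma)f(\sigma)$, and $\Sigma^+$ for the pseudoinverse of a matrix $\Sigma$.

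## II. Related Work

The closest works are [1] and [2]. Our results do not contain the theorem of [1], whose dominance holds almost surely and permits opponents to see current deadlines. We obtain dominance in expectation, for general valuations, at every finite horizon and with bounded payments. The model of [2] allows general outcomes, but restricts the opponents' strategies and has an infinite horizon.

Ieong, So and Sundararajan [3] introduced the one-day two-stage problem and implemented the efficient rule in a sequential ex post equilibrium. Singhal, Mitridati and Romao [4] apply that approach to electricity markets and name the weak first-stage incentive as a main limitation. The efficient dynamic mechanisms of [5], [6] also rely on the other agents being truthful. The guaranteed utility mechanism [7], [8] protects a truthful agent's expected utility against all opponents. It does not rule out profitable lies against untruthful ones. Dominant strategies are obtained in [9] for a revenue problem in which bidders know their future values.

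Several ideas used below have earlier sources.

- Quotas on agents' reports are due to Jackson and Sonnenschein [10], and Escobar and Toikka [11] replace atypical reports by simulated ones. Our quota binds the ISO's offers instead.
- Accounts of promised utility are common in dynamic auctions; see [12].
- Our update of a measure by a random linear tilt follows the idea of stochastic localization [13]. Its weights resemble those of robust scatter estimators [14].
- The two mechanisms of Theorem 2 borrow the uniformly random choice of a remaining server from online matching [15], and optimization over a fixed range of lotteries from [16].
- Lemma 3 compares the worst truthful outcome with the best untruthful one, as obvious dominance does [17].

We know of no earlier work that identifies reserves as the condition for dominant-strategy efficiency.

## III. Problem Formulation

There are $n$ agents and $L$ days.

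### A. Types and Services

Agent $i$ has a finite set $T_i$ of at most $m$ types and a finite set $X_i$ of services. Its value for service $x_i$ at type $t_i$ is $v_i(t_i,x_i)\in\mathbb R$. Infinite type sets appear only in Theorem 2.

The types $t_i(1),\dots,t_i(L)$ are Independent and Identically Distributed (IID). Their distribution $\theta_i$ is unknown to the ISO and can be any distribution on $T_i$. Types of different agents are independent, except in the last part of Theorem 3.

### B. Costs and Reserves

Before each day, the ISO takes a decision $g$ from a finite set $\mathcal G$. During the day it chooses a service profile $x$ from a feasible set $\mathcal X\subseteq X_1\times\dots\times X_n$, at cost $c(g,x)\in\mathbb R$. Every service in $X_i$ occurs in some feasible profile. The market **has reserves** if
$$\mathcal X=X_1\times\dots\times X_n .$$
The cost may couple the agents in any way.

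In the storage market of [1] with quantized energy levels, a type is a deadline and $g$ is the generator's dispatch. A service is a disconnection time together with a storage sequence. That market has reserves when every real-time mismatch can be covered at finite cost. Since $v_i$ is arbitrary, soft deadlines are included.

### C. The ISO's Objective

The welfare of a day and its optimal values are
$$\beta(g,t,x)=\sum_i v_i(t_i,x_i)-c(g,x),$$
$$W(g,t)=\max_{x\in\mathcal X}\beta(g,t,x),\qquad W^*(\theta)=\max_g\mathbb E_{t\sim\theta}W(g,t).$$
Let $x^*(g,t)$ and $g^*(\theta)$ be the first maximizers in fixed orders. The **loss** of a mechanism at $\theta$ is $LW^*(\theta)$ minus its expected total welfare under truthful bidding.

In a market with reserves, $\Lambda$ denotes the largest change in $\beta$ that can result from changing one agent's service.

### D. The Market Process

Before day 1, the agents simultaneously bid distributions $\phi_i$. We call these the day-ahead bids. On day $l$, the ISO first fixes its decision $g$. Each agent then learns $t_i(l)$, and the agents simultaneously bid types $s_i(l)\in T_i$. The ISO chooses feasible services and collects payments. Bids become public after they are submitted.

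A mechanism specifies the ISO's choices as functions of the bids received so far and of its own random draws. For any fixed bids, payments must have finite expectation.

An agent's bid on day $l$ may depend on $\theta$, on $\phi$, on its own current type, on randomness shared among the agents, and on everything that happened before day $l$. This includes the other agents' past types and the ISO's past draws. Our lower bounds use neither of these last two kinds of information.

### E. The Mechanism Design Problem

An agent's utility is its total value minus its total payment. It is truthful if $\phi_i=\theta_i$ and $s_i(l)=t_i(l)$ for all $l$.

A mechanism is **dominant-strategy** if, for every $i$, every $\theta$ and every strategy profile of the other agents, truth-telling maximizes agent $i$'s expected utility. We seek such mechanisms with loss $o(L)$ uniformly in $\theta$.

## IV. Mechanism for Markets with Reserves

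Throughout this section the market has reserves. Fix an idle service $0\in X_i$ and normalize $v_i(\cdot,0)=0$. The normalization affects neither incentives nor losses.

The ISO takes the decision $g=g^*(\phi)$ on every day. Call $\sigma\in T_{-i}$ a *scenario* for agent $i$. Let $W_{-i}(g,\sigma)$ be the largest welfare attainable in that scenario with agent $i$ idle, and put
$$W^*_{-i}(\phi_{-i})=\max_{g'}\mathbb E_{\sigma\sim\phi_{-i}}W_{-i}(g',\sigma).$$
The surplus of type $t_i$ in scenario $\sigma$ is
$$u_i(t_i,\sigma)=W(g,[t_i,\sigma])-W_{-i}(g,\sigma)\in[0,\Lambda].$$

### A. The Day-Ahead Payment

Each day, agent $i$ pays for its effect on the decision $g$:
$$p_i^{DA}=W^*_{-i}(\phi_{-i})-\mathbb E_{\sigma\sim\phi_{-i}}W_{-i}(g,\sigma).\tag{1}$$

### B. The Real-Time Settlement

On day $l$, the ISO selects a scenario $\sigma_i(l)$ for each agent $i$. It clears that agent by the Vickrey–Clarke–Groves (VCG) rule, as if the others had bid $\sigma_i(l)$:
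$$x_i(l)=x_i^*\big(g,[s_i(l),\sigma_i(l)]\big),\qquad p_i^{RT}(l)=v_i(s_i(l),x_i(l))-u_i(s_i(l),\sigma_i(l)).\tag{2}$$
The scenarios of different agents need not agree. The resulting profile is feasible because the market has reserves.

### C. The Choice of Scenarios

Fix $i$, and let $\mu=\phi_{-i}$ and $d=m+1$. Associate with each scenario the vector
$$z(\sigma)=\big(1,(u_i(t_i,\sigma))_{t_i\in T_i}\big),$$
which has at most $d$ coordinates. The following lemma gives weights that limit the influence of outlying scenarios.

**Lemma 1.** *For every distribution $w$ on scenarios and every $\rho>0$, there is a function $a:\operatorname{supp}w\to[0,1]$ such that $w\{a<1\}\le d/\rho$ and, for all $\sigma\in\operatorname{supp}w$,*
$$a(\sigma)z(\sigma)z(\sigma)^\top\preceq\rho\,\Sigma,\qquad\text{where }\Sigma=\langle w,azz^\top\rangle .$$

*Proof.* See Appendix D. ∎

The ISO maintains a distribution $w_l$, starting from $w_1=\mu$. It describes the offers still owed to agent $i$. On a day $l<L$, write $w=w_l$ and $r=L-l+1$, and proceed as follows.

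1. Choose a candidate $\tau$ from the others' bids $b=s_{-i}(l)$. If $\mu(b)=0$, draw $\tau$ from $w$. Otherwise set $\tau=b$ with probability $\min\{1,w(b)/\mu(b)\}$, and with the remaining probability draw $\tau$ in proportion to $(w-\mu)_+$.

2. Take $a$ and $\Sigma$ from Lemma 1 with $\rho=r-1$. Draw $\sigma_i(l)$ from
$$\lambda_l=a(\tau)\,\delta_\tau+(1-a(\tau))\,w .$$

3. Let $K(\tau,\sigma)=a(\tau)a(\sigma)\,z(\tau)^\top\Sigma^+z(\sigma)$. Set $w_{l+1}=0$ outside the support of $w$, and on that support set
$$w_{l+1}(\sigma)=w(\sigma)\Big(1+\frac{a(\tau)-K(\tau,\sigma)}{r-1}\Big).\tag{3}$$

On day $L$, draw $\sigma_i(L)$ from $\lambda_L=w_L$. Lemma 2 in Appendix A shows that each $w_l$ is a distribution.

Before stating the theorem, we describe why the rule works. The update (3) deducts today's offer from what is owed, exactly and for every type at once. Whatever anyone bids in real time, the agent therefore faces the same total surplus as if the others bid IID draws from $\phi_{-i}$. Its day-ahead problem reduces to a static VCG problem.

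For efficiency, what matters is that (3) changes $w$ by a relative amount whose mean square is of order $d/r^2$, however many scenarios there are. With $r$ days left, $w$ is thus within about $\sqrt{d/r}$ of $\mu$. This is also the order of the probability that the selected scenario differs from the actual bids.

**Theorem 1.** *Suppose that the market has reserves, that types are independent across agents, and that each agent has at most $m$ types. For every $L$, the mechanism (1)–(3) has the following properties.*

1. *It is dominant-strategy.*
2. *A truthful agent $i$ has expected utility exactly*
$$L\big[W^*(\theta_i,\phi_{-i})-W^*_{-i}(\phi_{-i})\big]\ge0,$$
*whatever the others bid in real time. In particular, truth-telling is individually rational.*
3. *On every day and for all bids, an agent's total payment is within $\Lambda$ of the value that it has bid for the service it receives.*
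4. *For every $\theta$, the loss is at most $8\Lambda n\sqrt{(m+1)L}$.*

*Proof.* See Appendix A. ∎

The total surplus can also be fixed in advance when there is a continuum of types.

**Theorem 2.** *Suppose that the market has reserves and that types are independent across agents. Let every agent have $k\ge2$ services, and let its type be its vector of values in $[0,1]^k$, with an arbitrary Borel distribution. For every $L$ there is a dominant-strategy mechanism whose loss, for every $\theta$, is at most*

1. *$\Lambda n\sqrt L$ if $k=2$;*
2. *$Cn(\Lambda+\sqrt{\ln k})\,(kL)^{2/3}(\ln kL)^{1/3}$ for any $k$, where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

## V. Necessity of Reserves and Independence

The next theorem applies to all mechanisms of Section III, including those with arbitrarily large penalties or subsidies.

Its second part rests on the following conflict. Dominance obliges the ISO to protect a truthful agent from the others' behavior. Suppose that, on a small fraction of the days, everyone bids a fixed profile at which no agent's bid affects its own service. Each agent can join this pattern at no cost, so each must still receive the value it was promised. With a hard constraint, these promises already exhaust the available value, and they cannot all be kept.

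The third part uses a different deviation. The agents bid from a prearranged sequence that has the correct joint distribution. No test can detect this, but it removes the correlation between an agent's true type and its service.

**Theorem 3.**

1. *For every $n\ge2$, there is a market with reserves, at most two types and two services per agent, and $\Lambda=4$, in which every dominant-strategy mechanism has loss at least $\lfloor n/2\rfloor\sqrt L/7$ for some $\theta$.*
2. *Let $\mathcal X$ be any feasible set without reserves. There are valuations in $[0,5]$, with at most four types per agent and zero cost, for which every dominant-strategy mechanism has loss at least $L/(16000n^2)$ for some $\theta$.*
3. *Let the daily type profiles be IID from any publicly known distribution $\pi$ on $\prod_iT_i$ that is not a product, so that day-ahead bids are not needed. There are a market with reserves and a constant $\epsilon_\pi>0$ such that every dominant-strategy mechanism has loss at least $\epsilon_\pi(L-1)-2$.*

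*In each part the market does not depend on $L$.*

*Proof.* See Appendix C. ∎

Theorems 1 and 3 together give the characterization.

**Corollary 1.** *Consider finite type sets and types that are IID across days.*

1. *With independent agents and private distributions, a feasible set admits dominant-strategy mechanisms of loss $o(L)$ for all valuations and costs if and only if it has reserves.*
2. *A publicly known joint type distribution admits such mechanisms in all markets with reserves if and only if it is a product.*

The second statement bears on the question about correlation in [1]. An extension to correlated types must exploit special structure in the market, such as hard deadlines.

## VI. Extensions

Truth-telling in Theorem 1 can be made the unique best response if distinct types have distinct normalized valuations. Offer the agent the lottery menu of $G(v)=\ln\sum_x e^{v(x)}$, as defined in Appendix B. In this menu every false bid loses at least some $\eta>0$. Add the bonus $\frac\eta4(2\phi_i(s_i)-\|\phi_i\|_2^2)$. The bonus varies by at most $\eta/2$ with $s_i$, and its expectation under truthful real-time bids is uniquely maximized at $\phi_i=\theta_i$. After each day's bids, use this offer in place of (1) and (2) with probability $1/L$, and update $w_l$ as before. Any strategy that lies with positive probability is then strictly worse, and the loss bound grows by at most $\Lambda n$.

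The mechanism also applies to an infinite horizon with discount factor $\alpha\in(0,1)$. Use $r=1/(1-\alpha)$ on every day. Identity (10) below gives
$$(1-\alpha)\sum_l\alpha^{l-1}\langle\lambda_l,z\rangle=\langle\mu,z\rangle,$$
so dominance follows as in Appendix A. By (11), (12) and Jensen's inequality, the discounted average loss is at most $3\Lambda n\sqrt{(m+1)(1-\alpha)/\alpha}$.

Three questions remain open. We do not know the optimal exponent of $L$ in Theorem 2 for $k\ge3$. The distribution $w_l$ can have $m^{n-1}$ atoms, so we make no claim of polynomial running time in $n$. Finally, Corollary 1 concerns all valuations on a feasible set, and a particular market may need much less reserve capacity.

## VII. Conclusion

We have determined when a repeated two-stage market with types IID across days can be asymptotically efficient in exactly dominant strategies for all valuations. Reserves and independence across agents suffice, and for finite type sets the optimal worst-case loss then grows as $\sqrt L$. Without either one, the loss can be linear. Reserves thus have an incentive value even when efficient dispatch never uses them: they let the ISO honor its offers to one agent regardless of what the others do.

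## Appendix A: Proof of Theorem 1

The proof rests on two properties of the scenario rule.

**Lemma 2.**

1. *For all bids and all draws of the ISO, every $w_l$ is a distribution, and*
$$\sum_{l=1}^L\langle\lambda_l,z\rangle=L\langle\mu,z\rangle.\tag{4}$$
2. *If the other agents are truthful, then $\sum_l\mathbb P\{\sigma_i(l)\ne s_{-i}(l)\}\le8\sqrt{dL}$.*

*Proof.* See Appendix E. ∎

Fix $i$ and arbitrary strategies, and condition on the day-ahead bids. By (2), a type $t_i$ that bids $s_i$ in scenario $\sigma$ obtains the real-time utility
$$\beta\big(g,[t_i,\sigma],x^*(g,[s_i,\sigma])\big)-W_{-i}(g,\sigma)\le u_i(t_i,\sigma),$$
with equality if $s_i=t_i$.

The pair $(\lambda_l,\sigma_i(l))$ is determined by the others' bids through day $l$ and by the ISO's draws. All of these are independent of $t_i(l)$. Hence, by (4), the expected total real-time utility is at most
$$\mathbb E\sum_l\sum_{t_i}\theta_i(t_i)\langle\lambda_l,u_i(t_i,\cdot)\rangle=L\,\mathbb E_{\theta_i\times\phi_{-i}}u_i ,\tag{5}$$
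with equality for truthful real-time bids.

Subtracting the payments (1), the expected utility is at most
$$L\big[\mathbb E_{t\sim\theta_i\times\phi_{-i}}W(g^*(\phi),t)-W_{-i}^*(\phi_{-i})\big]\le L\big[W^*(\theta_i,\phi_{-i})-W_{-i}^*(\phi_{-i})\big].$$
Truth-telling attains the right side. That side is nonnegative because $W\ge W_{-i}$, and it does not depend on agent $i$'s strategy because day-ahead bids are simultaneous. This proves parts 1 and 2.

Since $W^*_{-i}(\phi_{-i})\le W^*(\phi)$, we have $0\le p_i^{DA}\le\mathbb E_\phi u_i\le\Lambda$. Part 3 follows from (2) and $u_i\in[0,\Lambda]$.

Under truthful bidding, every agent with $\sigma_i(l)=t_{-i}(l)$ receives its component of $x^*(g,t(l))$. Changing the remaining components one at a time costs at most $\Lambda$ each. The second part of Lemma 2 now gives part 4. ∎

## Appendix B: Proof of Theorem 2

**Two services.** Keep (1) and (2). After the day-ahead bids, draw for agent $i$ a deck of $L$ IID scenarios from $\phi_{-i}$. Each card will be used exactly once, in an order that never depends on agent $i$'s current bid. The expected real-time utility is therefore at most the right side of (5), with equality for truthful real-time bids. Dominance follows as in Appendix A.

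Call the services 0 and 1. The set of types that receive service 1 in scenario $\sigma$ is an upper set in the value difference $t_i(1)-t_i(0)$, so these sets are nested. Let $p(\sigma)$ be the $\phi_i$-probability of this set. For a truthful agent, scenarios $\sigma$ and $\sigma'$ then give different services with probability $|p(\sigma)-p(\sigma')|$.

Let $F$ be the distribution function of $p(\sigma)$ under $\phi_{-i}$. On a day with $r$ cards left, put $p=p(s_{-i}(l))$ and draw $U$ uniformly from $[F(p-),F(p)]$. Sort the remaining cards by their values of $p(\cdot)$, breaking ties at random, and play the card of rank $\max\{1,\lceil rU\rceil\}$.

Under truthful bidding, $U$ is uniform on $[0,1]$ and independent of the past, and $p=F^{-1}(U)$ almost surely. The played card is thus uniform among the remaining ones. Consequently, the remaining cards are unconditionally an IID sample. If $F_r$ is their empirical distribution function, the agent receives the wrong service with probability
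$$\mathbb E\int_0^1|F^{-1}-F_r^{-1}|=\int_0^1\mathbb E|F-F_r|\le\frac1{2\sqrt r}.$$
Summing over $r$ and over the agents bounds the loss by $\Lambda n\sqrt L$.

**Any number of services.** Let
$$\ell=C_0\ln(kL),\qquad\epsilon=(k^2\ell/L)^{1/3},\qquad\kappa=\lceil\epsilon L\rceil\le2\epsilon L,$$
where $C_0$ is a large absolute constant. If $\epsilon>1/4$, ignore all bids and choose the cheapest pair $(g,x)$. This loses at most $nL\le4n\epsilon L$. Assume from now on that $\epsilon\le1/4$, so that $2\kappa\le L$.

A *menu* is a smooth convex function $G$ on $[0,1]^k$ whose gradient is everywhere a probability vector. An agent who bids $s$ receives a service drawn from $\nabla G(s)$ and pays $s\cdot\nabla G(s)-G(s)$. By convexity, type $t$ obtains at most $G(t)$ in expectation, with equality if $s=t$.

Let $\xi\in\mathbb R^{nk}$ be standard Gaussian. Define $W^\epsilon(g,t)=\mathbb E\,W(g,t+\epsilon\xi)$, using the same formula for $W$ outside the cube. The ISO chooses $g$ to maximize $\mathbb E_\phi W^\epsilon(g,\cdot)$. For agent $i$, define the menus
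$$U_\sigma(t)=W^\epsilon(g,[t,\sigma]),\qquad \bar U=\mathbb E_{\sigma\sim\phi_{-i}}U_\sigma,\qquad Q(t)=\frac{\mathbf 1\cdot t}{k}+\frac{\|\Pi t\|^2}{4k},$$
where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The vector $\nabla U_\sigma(t)$ is the distribution of $x_i^*(g,[t,\sigma]+\epsilon\xi)$.

The ISO keeps a function $E$, initially zero. Call $E$ *admissible* if
$$G_E=\frac{\kappa Q+\kappa\bar U-E}{2\kappa}$$
is a menu. The offers are as follows.

- On each of the first $L-2\kappa$ days, let $b=s_{-i}(l)$. If $E+U_b-\bar U$ is admissible, offer $U_b$ and replace $E$ by this sum. Otherwise offer $\bar U$.
- On each of the last $2\kappa$ days, offer $G_E$.

All agents who are offered their menu $U_b$ on a given day are served using one common fresh draw of $\xi$. There are no other payments.

For all bids, the menus offered to agent $i$ sum to $(L-\kappa)\bar U+\kappa Q$. Each menu is independent of that day's type. The agent's expected utility is therefore at most
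$$(L-\kappa)\,\mathbb E_{\theta_i\times\phi_{-i}}W^\epsilon(g,\cdot)+\kappa\,\mathbb E_{\theta_i}Q,$$
with equality for truthful real-time bids. The bid $\phi_i=\theta_i$ maximizes this expression, which proves dominance.

To bound the loss, let everyone be truthful. Consider the functionals
$$DG=\partial_jG(t)\qquad\text{and}\qquad DG=e^\top\nabla^2G(t)\,e,$$
where $t\in[0,1]^k$, $j\le k$, and $e\perp\mathbf 1$ is a unit vector. Each satisfies $DQ\ge1/(2k)$. The partial derivatives of $G_E$ sum to 1, so its Hessian annihilates $\mathbf 1$. Hence $E$ is admissible whenever
$$DE\le\kappa D\bar U+\kappa/(2k)\quad\text{for all }D.\tag{6}$$

Let $\chi$ be the coordinate vector of the service $x_i^*(g,[t,\sigma]+\epsilon\xi)$. Gaussian integration by parts gives
$$e^\top\nabla^2U_\sigma(t)\,e=\epsilon^{-1}\mathbb E[(e\cdot\chi)(e\cdot\xi_i)].$$
The derivative of this quantity in a unit direction $e'$ is
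$$\epsilon^{-2}\mathbb E\big[(e\cdot\chi)\big((e\cdot\xi_i)(e'\cdot\xi_i)-e\cdot e'\big)\big].$$
It follows that $0\le DU_\sigma\le1/\epsilon$ for every $D$, and that $DU_\sigma$ is $2\epsilon^{-2}$-Lipschitz in each of $t$ and $e$.

Put $E_l=\sum_{j\le l}(U_{t_{-i}(j)}-\bar U)$. Fix $D$, and let $h=D\bar U$ and $\eta=\epsilon\kappa/L$. From $\exp(y)\le1+y+y^2$ on $[0,1]$ we get
$$\mathbb E\exp(\eta DU_\sigma)\le\exp\big(\eta h(1+\kappa/L)\big).$$
Thus $\exp(\eta(DE_l-l\kappa h/L))$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P\Big\{\max_{l\le L}DE_l\ge\kappa h+\frac{\kappa}{4k}\Big\}\le\exp\Big(-\frac{\eta\kappa}{4k}\Big)\le\exp(-k\ell/4).$$

Take nets of mesh $1/(48L)$ for $t$ and $e$. They yield at most $(kL)^{C_1k}$ functionals, with $C_1$ absolute. Passing to the nearest net point changes $DE_l-\kappa D\bar U$ by at most
$$3L\cdot\frac{4}{\epsilon^2}\cdot\frac1{48L}\le\frac{\kappa}{4k}.$$
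For $C_0$ large, a union bound shows that every $E_l$ satisfies (6) with probability at least $1-1/L$. So each agent is offered a menu other than $U_b$ on at most $2\kappa+1$ days in expectation.

The profile $x^*(g,t+\epsilon\xi)$ has expected welfare at least
$$\mathbb E_\theta W^\epsilon(g,\cdot)-\epsilon n\sqrt{2\ln k}\ \ge\ W^*(\theta)-\epsilon n\sqrt{2\ln k}.$$
Here we used the bound $\sqrt{2\ln k}$ on the expected maximum of $k$ standard Gaussians, the inequality $W^\epsilon\ge W$, and the choice of $g$. The loss is therefore at most $\epsilon Ln\sqrt{2\ln k}+\Lambda n(2\kappa+1)$, as claimed. ∎

## Appendix C: Proof of Theorem 3

All markets below have a single day-ahead decision. Fix a dominant-strategy mechanism, and let $R$ be the supremum of its loss. The strategies that we use do not observe the ISO's draws. We may therefore average over those draws and regard service probabilities and expected payments as functions of the bids.

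Parts 1 and 2 use two lemmas. Fix an agent $i$ and the others' day-ahead bids. A *script* is a fixed sequence $b\in T_{-i}^L$ of real-time bids by the others. Let $V_i(\theta_i)$ be the minimum, over scripts, of the expected utility of a truthful agent with distribution $\theta_i$.

**Lemma 3.** *An agent with distribution $\theta_i$ that makes a false day-ahead bid obtains at most $V_i(\theta_i)$ against any script.*

*Proof.* See Appendix F. ∎

**Lemma 4.** *Suppose that agent $i$'s type is a number, and that its value is this number when it is served and zero otherwise. Fix a script. Let the agent bid $\theta_i$ truthfully, and then make real-time bids in the support of $\theta_i$ that depend only on the day and its type. Let $y_l(s)$ be its probability of being served on day $l$ if it bids $s$, given the earlier bids. Its expected utility is at least*
$$V_i(\theta_i)-\mathbb E\sum_l\big(t_i(l)-s_i(l)\big)\big(y_l(t_i(l))-y_l(s_i(l))\big).$$

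*Proof.* See Appendix G. ∎

**Part 1.** Take $\lfloor n/2\rfloor$ separate copies of Example 1, each with its reserve of cost 5. Give any remaining agent zero valuation. In each copy, let the second agent's type be uniform on $\{1,4\}$. It is efficient to serve the first agent exactly when the second has type 1. Each day on which this fails costs that copy at least 1.

Consider one copy, and fix the distributions in the others. Let $Y_2(b)$ and $Y_3(b)$ be the expected numbers of days on which its first agent is served against script $b$, when that agent is truthful with distribution $\delta_2$ and $\delta_3$ respectively. Each of these two distributions can imitate the other. Lemma 3 gives, for every $b$,
$$V_1(\delta_3)\ge V_1(\delta_2)+Y_2(b),\qquad V_1(\delta_2)\ge V_1(\delta_3)-Y_3(b).$$
So $Y_2(b)\le A\le Y_3(b)$ for the constant $A=V_1(\delta_3)-V_1(\delta_2)$.

Let $N\sim\mathrm{Bin}(L,1/2)$ count the days on which the second agent has type 1. The copy loses at least $\mathbb E(N-A)_+$ under $\delta_2$ and at least $\mathbb E(A-N)_+$ under $\delta_3$. With $Z=N-L/2$, symmetry and Hölder's inequality give
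$$\mathbb E|N-A|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{L/12}.$$
Now choose $\delta_2$ or $\delta_3$ uniformly and independently in each copy. The average loss per copy is at least $\frac12\sqrt{L/12}\ge\sqrt L/7$, which proves part 1.

**Part 2.** Choose a minimal set of agents on which the projection of $\mathcal X$ is not the full product. Label them $1,\dots,q$, where $q\ge2$. Choose services $x_1^\circ,\dots,x_q^\circ$ that cannot be given together. Say that agent $i\le q$ is *served* if it receives $x_i^\circ$, and let $y_i$ be the indicator of this event. By minimality, any $q-1$ of these agents can be served together.

Give all other agents one type and zero valuation. Let
$$A_1=\{1,3\},\qquad A_2=\{2,4\},\qquad A_i=\{5\}\quad(3\le i\le q).$$
Agent $i$ has type set $A_i\cup0.9A_i$ and value $t_iy_i$. Let $\phi_i$ be uniform on $A_i$, and let $\psi_i$ be uniform on $0.9A_i$.

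For $t\in A=\prod_iA_i$, the efficient vector $y^*(t)$ serves everyone except the agent with the lowest type. Every other feasible vector loses at least $1/2$. Both statements remain true, with the same $y^*(t)$, if one agent's type is multiplied by $0.9$. Put $\omega_i=\mathbb E_\phi[t_iy_i^*(t)]$. Then
$$\sum_i\omega_i=\tfrac{13}4+5(q-2).$$

Define $V_i$ with the others' day-ahead bids equal to $\phi_{-i}$. We compare $V_i(\phi_i)$ and $V_i(\psi_i)$ in both directions.

First, let an agent with distribution $\phi_i$ imitate $\psi_i$ by multiplying its types by $0.9$, while the others are truthful. Truthful opponents are a mixture of scripts. The bids are distributed as truthful bids under $(\psi_i,\phi_{-i})$, so $y\ne y^*$ on at most $2R$ days in expectation. The imitator earns the truthful utility of $\psi_i$ plus $0.1\,\mathbb E\sum_lt_i(l)y_i(l)$. Since $t_i\le5$, Lemma 3 yields
$$V_i(\phi_i)\ge V_i(\psi_i)+0.1L\omega_i-R.\tag{7}$$

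For the other direction, let $s^\circ=(1,4,5,\dots,5)$. At this profile no agent's bid in $A_i$ affects its own efficient service:
$$y_i^*([t_i,s_{-i}^\circ])=y_i^*(s^\circ)\qquad\text{for all }t_i\in A_i.$$
Mark each day independently with probability $\gamma=1/(400q)$, using shared randomness. Let agents with distributions $\phi$ bid these distributions truthfully. In real time, let them bid $s^\circ$ on marked days and their types on other days. The bid profiles are then IID.

Let $\bar y(s)$ be the expected service vector when the current bids are $s\in A$, averaged over a uniformly random day and over the history generated in this way. This function is the same whichever agent we consider. Put
$$\Delta=\max_{i\le q,\ s\in A}|\bar y_i(s)-y_i^*(s)|.$$
Agent $i$'s expected value per day is
$$B_i=(1-\gamma)\,\mathbb E_\phi[t_i\bar y_i(t)]+\gamma\,\mathbb E_{\phi_i}[t_i]\,\bar y_i(s^\circ).$$

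Apply Lemma 4 conditionally on the marks and the others' types, and then average. We have $|t_i-s_i^\circ|\le2$ and $|\bar y_i([t_i,s^\circ_{-i}])-\bar y_i(s^\circ)|\le2\Delta$. So agent $i$'s expected utility is at least $V_i(\phi_i)-4\gamma L\Delta$.

An agent with distribution $\psi_i$ can imitate this behavior by bidding $\phi_i$ and dividing its types by $0.9$. It earns $0.1LB_i$ less. By Lemma 3,
$$V_i(\psi_i)\ge V_i(\phi_i)-4\gamma L\Delta-0.1LB_i.\tag{8}$$
Adding (7) and (8), and summing over $i\le q$, gives
$$\frac{10qR}{L}\ge\sum_i(\omega_i-B_i)-40q\gamma\Delta.\tag{9}$$

It remains to bound $\sum_iB_i$. At a profile $t$ attaining $\Delta$, the vector $\bar y(t)$ is the mean of a lottery over feasible vectors that differs from $y^*(t)$ with probability at least $\Delta$. That profile has $\phi$-probability $1/4$. Since $y^*$ maximizes total value at every profile,
$$\sum_i\mathbb E_\phi[t_i\bar y_i(t)]\le\sum_i\omega_i-\Delta/8.$$
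Also, $y_1^*(s^\circ)=0$ implies $\bar y_1(s^\circ)\le\Delta$. Hence
$$\sum_i\mathbb E_{\phi_i}[t_i]\,\bar y_i(s^\circ)\le2\Delta+3+5(q-2)=\sum_i\omega_i-\tfrac14+2\Delta.$$
Substituting these bounds in (9), we obtain
$$\frac{10qR}L\ge\frac\gamma4+\Delta\Big(\frac{1-\gamma}8-2\gamma-40q\gamma\Big)\ge\frac\gamma4.$$
Thus $R\ge L/(16000q^2)\ge L/(16000n^2)$.

**Part 3.** Since $\pi$ is not a product, some $t_i$ is not independent of $t_{-i}$. So there are $a\in T_i$ and $b\in T_{-i}$ with
$$\epsilon_\pi:=\pi_i(a)\,\pi_{-i}(b)-\pi([a,b])>0.$$
Define a market with reserves as follows.

- For $j\ne i$, let $X_j=T_j$ and $v_j(t_j,x_j)=2\cdot\mathbf 1\{x_j=t_j\}$.
- Let $X_i=\{0,1\}$ and $v_i(t_i,x_i)=x_i\mathbf 1\{t_i=a\}$.
- Let the cost be 0 if $x_i=\mathbf 1\{x_{-i}=b\}$, and 2 otherwise.

The efficient profile has $x_{-i}=t_{-i}$ and $x_i=\mathbf 1\{t_{-i}=b\}$. Every other profile loses at least 1.

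For first-day bids $s$, let $J(s)$ be agent $i$'s expected utility from days $2,\dots,L$ when all agents are truthful on those days, minus its expected first-day payment. By averaging, we can choose $s\in\operatorname{supp}\pi$ after which the expected number of inefficient days is at most $R$.

Suppose instead that, after $s$, all agents bid from a shared IID sequence with distribution $\pi$, independent of their types. The bids, services and payments have the same distribution as before. Agent $i$'s expected utility changes by
$$\Gamma=\sum_{l=2}^L\mathbb E\big[(\pi_i(a)-\mathbf 1\{s_i(l)=a\})\,x_i(l)\big]\ge\epsilon_\pi(L-1)-R.$$

The variable $t_i$ is not constant, so there is a type $t'\ne s_i$ of positive probability. Put $s'=[t',s_{-i}]$. Consider two strategy profiles of the opponents, both of which bid $s_{-i}$ on day 1.

In the first, they are truthful afterwards. An agent of first-day type $s_i$ must not gain by bidding $t'$. Its first-day value lies in $[0,1]$, so
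$$J(s)+1\ge J(s').$$

In the second, they follow the shared sequence if agent $i$'s first bid was $s_i$, and are truthful otherwise. An agent of first-day type $t'$ must not gain by bidding $s_i$ and joining that sequence. So
$$J(s')+1\ge J(s)+\Gamma.$$

Adding the two inequalities gives $\Gamma\le2$. Hence $R\ge\epsilon_\pi(L-1)-2$. ∎

## Appendix D: Proof of Lemma 1

Work on the support of $w$ and in the span of its vectors $z(\sigma)$. These vectors are nonzero, since their first coordinate is 1. Start from $a_0=1$ and define
$$\Sigma_j=\langle w,a_jzz^\top\rangle,\qquad h_j=z^\top\Sigma_j^{-1}z,\qquad a_{j+1}=\min\{1,\rho/h_j\}.$$
All $a_j$ are positive, so the inverses exist. We have $a_1\le a_0$. If $a_j\le a_{j-1}$, then $\Sigma_j\preceq\Sigma_{j-1}$, so $h_j\ge h_{j-1}$ and $a_{j+1}\le a_j$. Hence $a_j$ decreases to a limit $a$.

On the set $\{a_{j+1}<1\}$ we have $a_jh_j\ge a_{j+1}h_j=\rho$. Moreover,
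$$\langle w,a_jh_j\rangle=\operatorname{tr}(\Sigma_j^{-1}\Sigma_j)\le d.$$
So this set has mass at most $d/\rho$. These sets increase to $\{a<1\}$, which proves the first claim.

The inequality $a_{j+1}h_j\le\rho$ is equivalent to $a_{j+1}zz^\top\preceq\rho\Sigma_j$. Letting $j\to\infty$ proves the second claim. ∎

## Appendix E: Proof of Lemma 2

Fix a day $l<L$. Assume inductively that $w=w_l$ is a distribution supported within the support of $\mu$. Step 1 then always gives $\tau\in\operatorname{supp}w$.

The matrix inequality of Lemma 1 implies that $a(\sigma)z(\sigma)$ lies in the range of $\Sigma$ and that $a(\sigma)z(\sigma)^\top\Sigma^+z(\sigma)\le r-1$. Three facts follow.

- By Cauchy–Schwarz, $|K(\tau,\sigma)|\le r-1$.
- We have $\sum_\sigma w(\sigma)K(\tau,\sigma)z(\sigma)=\Sigma\Sigma^+a(\tau)z(\tau)=a(\tau)z(\tau)$. The first coordinate shows that $K(\tau,\cdot)$ has $w$-mean $a(\tau)$.
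- Since $a^2\le a$, we have $\sum_{\tau,\sigma}w(\tau)w(\sigma)K(\tau,\sigma)^2\le\operatorname{tr}(\Sigma^+\Sigma\Sigma^+\Sigma)\le d$.

The first fact gives $w_{l+1}\ge0$. The second gives
$$(r-1)\langle w_{l+1},z\rangle=r\langle w_l,z\rangle-\langle\lambda_l,z\rangle.\tag{10}$$
The first coordinate of (10) shows that $w_{l+1}$ has mass one, which completes the induction. Summing (10) over $l<L$ and using $\lambda_L=w_L$ proves (4).

Now let the others be truthful, so that their bids are IID from $\mu$. Given the past, step 1 is a maximal coupling of $\mu$ and $w$. Thus $\tau\sim w$, and $\tau\ne s_{-i}(l)$ with probability $\frac12\|w-\mu\|_1$. Step 2 changes $\tau$ with probability at most
$$1-\bar a\le\frac{d}{r-1},\qquad\text{where }\bar a=\langle w,a\rangle.$$

With sums taken over the support of $\mu$, define
$$\Phi(w)=\sum\frac{(w-\mu)^2}{w+\mu}=4\sum\frac{\mu^2}{w+\mu}-2.$$
Cauchy–Schwarz gives $\|w-\mu\|_1^2\le2\Phi(w)$. Therefore
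$$\mathbb P\{\sigma_i(l)\ne s_{-i}(l)\}\le\sqrt{\mathbb E\Phi(w_l)/2}+\min\Big\{1,\frac d{r-1}\Big\}.\tag{11}$$

Write $w'=w_{l+1}=w(1+\zeta)$. By the symmetry of $K$ and the three facts above, conditionally on the past,
$$\mathbb E\zeta(\sigma)=\frac{\bar a-a(\sigma)}{r-1}\ge-\frac d{(r-1)^2},\qquad\mathbb E\langle w,\zeta^2\rangle\le\frac d{(r-1)^2}.$$
At each scenario,
$$\frac{\mu^2}{\mu+w'}-\frac{\mu^2}{\mu+w}=-\frac{\mu^2w\zeta}{(\mu+w)^2}+\frac{\mu^2w^2\zeta^2}{(\mu+w)^2(\mu+w')}.$$
The last term is at most $w\zeta^2/4$, because $w'\ge0$ and $4\mu w\le(\mu+w)^2$. Multiplying by 4, summing and taking expectations, we get
$$\mathbb E\Phi(w_{l+1})\le\mathbb E\Phi(w_l)+\frac{5d}{(r-1)^2}.\tag{12}$$

Since $\Phi(w_1)=0$, on the day with $r$ days left we have
$$\mathbb E\Phi(w_l)\le5d\sum_{j=r}^{L-1}j^{-2}\le\frac{10d}{r}.$$
The right side of (11) is then at most $\sqrt{5d/r}+\sqrt{2d/r}\le4\sqrt{d/r}$. The bound $4\sqrt{d/r}$ also holds trivially on the last day. Summing over $r=1,\dots,L$ gives $8\sqrt{dL}$. ∎

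## Appendix F: Proof of Lemma 3

Let $b$ be any script, and let $b'$ attain the minimum that defines $V_i(\theta_i)$. Consider opponents who follow $b'$ if agent $i$'s day-ahead bid is $\theta_i$, and follow $b$ otherwise. Against them, truth-telling yields $V_i(\theta_i)$. A strategy with a false day-ahead bid yields its utility against $b$. Dominance gives the claim. ∎

## Appendix G: Proof of Lemma 4

Fix a history of agent $i$'s bids before day $l$, all in the support of $\theta_i$. Let $H_l$ be its expected utility from day $l$ onward under truthful bidding, with $H_{L+1}=0$. Let $J(s)$ be the value of $H_{l+1}$ after the bid $s$, minus the expected payment on day $l$.

For $s$ and $t$ in the support, a truthful agent reaches this history with type $s$ with positive probability. It must not gain there by bidding $t$, so
$$s\,y_l(s)+J(s)\ge s\,y_l(t)+J(t).$$
Adding $(t-s)y_l(s)$ to both sides gives
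$$t\,y_l(s)+J(s)\ge t\,y_l(t)+J(t)-(t-s)\big(y_l(t)-y_l(s)\big).$$

Substitute $t=t_i(l)$ and $s=s_i(l)$, and take expectations under the strategy in the lemma. The left side becomes the expected utility of day $l$ plus $\mathbb EH_{l+1}$. The first two terms on the right become $\mathbb EH_l$. Summing over $l$ and using $H_1\ge V_i(\theta_i)$ completes the proof. ∎
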